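# When Can Label Smoothing Be Replaced by a Minimum? An Exchange Condition for Consistent Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate losses for learning to defer (L2D) usually add one multiclass loss term for each rewarded action, which flattens the training distribution and leads to underfitting. Liu et al. (2024) replaced one such sum by its smallest term and showed that consistency survives. We determine which collections of sums can be replaced in this way. For any symmetric, monotone, calibrated base loss with strictly concave Bayes risk, the resulting surrogate is consistent for all weightings of the summation sets if and only if these sets satisfy an exchange condition that can be tested in polynomial time. Under this condition, the surrogate inherits the regret transfer function of its base loss, with no additional factor for the number or size of the sets. We deduce exactly which families of expert correctness patterns make the multi-expert loss PiCCE consistent. For cross-entropy, we also obtain sharp bounds when the condition fails. A violating fraction $\kappa$ of the weight costs $(1+o(1))\sqrt{\kappa\log(1/\kappa)/2}$ in the worst case, and the best guarantee for arbitrary sets is a $1/e$ fraction of the optimal reward.

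## 1 Introduction

An L2D system either predicts a label or passes the input to an expert, possibly for a fee. It is commonly trained by treating deferral as an additional class and minimizing a weighted sum of multiclass losses (Mozannar and Sontag, 2020; Charusaie et al., 2022). A fee favors all $K$ class predictions equally, so it enters the surrogate as a sum over all classes. Narasimhan et al. (2022) identified this label smoothing term as a cause of underfitting.

Liu et al. (2024) replaced the sum over classes by the minimum over classes, and proved consistency for three base losses. PiCCE (Liu et al., 2026) applies the same operation to the sum over correct experts, and is consistent under an additional assumption on the distribution. Montreuil et al. (2026) showed that PiCCE suppresses correct experts that are not selected, and proposed a different, decoupled surrogate. Minima over sets also occur in partial-label learning, where the aim is to recover a hidden label (Hüllermeier, 2014; Cabannes et al., 2020). To our knowledge, the range of validity of the operation itself has not been determined.

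Which sums can be replaced by minima without changing the optimal decision? The question matters as soon as a problem has several fees or several experts. Section 5 gives two replacements, each consistent alone, whose combination raises the system loss from 0.15 to 0.5. We show that the answer depends on how the summation sets overlap, and is the same for a broad class of base losses. Our contributions are as follows:

- We introduce an exchange condition and prove that it is necessary and sufficient for consistency. When all singletons are present, it says that any two sets are nested or disjoint.
- We prove that, under this condition, the replacement preserves the regret transfer function of the base loss. We also give a characterization and regret bounds for PiCCE, and a modification with a linear regret bound for the whole system.
- We find the sharp cost of violating the condition with cross-entropy, both for rare violations and for arbitrary ones.

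Our analysis uses a connection with minimum entropy set cover (Halperin and Karp, 2005), for which the greedy algorithm is within one nat of optimal (Cardinal et al., 2008). Exact optimality of greedy coverage is known on trees (Steel, 2005; Pardi and Goldman, 2005), which corresponds to the nested-or-disjoint case of our Lemma 2. The characterization of graphs on which first-fit coloring is hereditarily optimal (Christen and Selkow, 1979) is a graph analogue of our condition.

## 2 Preliminaries

We first express existing L2D losses in terms of weighted sets, and then state our assumptions on the base loss.

### 2.1 Problem Formulation and Existing Losses

**Problem Setup:** Let $[N]$ be the set of actions, with $N\ge2$, and let $\mathcal S$ be a family of nonempty subsets of $[N]$. An example consists of an input $x$ and weights $\omega\in\mathbb R_+^{\mathcal S}$. Each action in $S$ earns $\omega_S$. We say that action $a$ *covers* the members of
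$$C_a=\{S\in\mathcal S:a\in S\}.$$
Its reward is $\omega(C_a)=\sum_{S\in C_a}\omega_S$.

Write $|\cdot|$ for the sum of a vector's entries, and assume $0<\bar W:=\mathbb E|\omega|<\infty$. At a fixed input, put
$$w=\mathbb E[\omega\mid x],\qquad W=|w|,\qquad r_a=w(C_a),\qquad r^*=\max_a r_a.$$
A scoring function $g:\mathcal X\to\mathbb R^N$ predicts some $b\in\operatorname{argmax}_a g_a(x)$, with ties broken arbitrarily. Its target regret is $\mathtt{Regret}(g)=\mathbb E[r^*-r_b]$.

Given a multiclass loss $\Psi$, the usual surrogate is $\sum_S\omega_S\sum_{a\in S}\Psi(g,a)$. We study the following alternative.

**Definition 1.** (Collapsed Loss)
$$\ell_\Psi(g,\omega)=\sum_{S\in\mathcal S}\omega_S\min_{a\in S}\Psi(g,a).\tag{1}$$

Its conditional risk is $R(g,w)=\ell_\Psi(g,w)$. Let $R^*(w)=\inf_gR(g,w)$ and $\mathtt{Regret}_\Psi(g)=\mathbb E[R(g,w)-R^*(w)]$. We call the loss *consistent on $\mathcal S$* if, for every distribution of $(x,\omega)$, $\mathtt{Regret}_\Psi(g_n)\to0$ implies $\mathtt{Regret}(g_n)\to0$.

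**Existing Losses:** For a label $y\in[K]$, an expert prediction $m$, and a fee $c\in[0,1]$, the loss of Liu et al. (2024) is
$$\Psi(g,y)+c\,\mathbb I(m\ne y)\min_{a\in[K]}\Psi(g,a)+(1-c)\mathbb I(m=y)\Psi(g,K+1).\tag{2}$$
Its family consists of the singletons and $[K]$. The reward and the system loss of every action add up to $1+c\,\mathbb I(m\ne y)$, so $\mathtt{Regret}$ is the usual L2D regret.

With $J$ experts and no fees, let $T=\{K+j:m_j=y\}$ be the *correctness pattern*. PiCCE is
$$\Psi(g,y)+\min_{a\in T}\Psi(g,a),\tag{3}$$
where the second term is omitted if $T$ is empty.

### 2.2 Base Losses and Calibration

A measurable loss $\Psi:\mathbb R^N\times[N]\to[0,\infty)$ is *regular* if it is symmetric under permutations of the actions and $g_a\ge g_{a'}$ implies $\Psi(g,a)\le\Psi(g,a')$. Write $\Psi(g)$ for its vector of values. The Bayes risk
$$H(v)=\inf_g\langle v,\Psi(g)\rangle,\qquad v\in\mathbb R_+^N,$$
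is symmetric and concave. We call $\Psi$ *strict* if $H$ is strictly concave on the probability simplex.

Following Steinwart (2007), define the calibration function on $[0,1]$ by
$$\delta(t)=\inf\big\{\langle p,\Psi(g)\rangle-H(p):\ b\in\operatorname{argmax}g,\ \max_a p_a-p_b\ge t\big\},$$
where $p$ ranges over probability vectors. The loss is *calibrated* if $\delta(t)>0$ for all $t>0$.

Let $\delta^{**}$ be the greatest convex minorant of $\delta$. It is nondecreasing. For a calibrated loss it is positive on $(0,1]$, since each function $t\mapsto\delta(s)(t-s)_+$ is a convex minorant of $\delta$.

Cross-entropy, $\Psi_{\rm CE}(g,a)=-\log\operatorname{softmax}(g)_a$, is regular, strict and calibrated. So are the softmax Brier loss and the symmetric one-vs-all logistic loss. For cross-entropy, $H$ is the Shannon entropy on the simplex, and Pinsker's inequality gives $\delta(t)\ge t^2/2$. All logarithms are natural, and $h$ denotes the binary entropy.

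## 3 From Minima over Sets to an Exchange Condition

In (1), each set gives all of its weight to its highest-scoring member. For an ordering $\pi$ of the actions, define the *gain vector* $v^\pi$ by
$$v_j^\pi=w\Big(C_{\pi_j}\setminus\bigcup_{i<j}C_{\pi_i}\Big).$$
Its first entry is $r_{\pi_1}$, and its total is $W$. The first identity below is the form taken in our setting by the risk formula of Liu et al. (2026).

**Lemma 1.** Let $\Psi$ be regular, let $\pi$ list the actions by nonincreasing score, and put $\psi_j=\Psi(g,\pi_j)$. Then
$$R(g,w)=\langle v^\pi,\psi\rangle\ge H(v^\pi),\qquad R^*(w)=\min_\sigma H(v^\sigma).$$

The target asks for the largest first gain, whereas the surrogate asks for the most concentrated gain vector. These goals can conflict. One action may have the largest reward but leave behind weight that must be split, while two slightly worse actions cover everything. Our condition excludes this configuration.

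For $U\subseteq\mathcal S$, call $b$ *undominated on $U$* if no action $d$ has $C_d\cap U\supsetneq C_b\cap U$.

**Definition 2.** (Exchange Family) The family $\mathcal S$ is an *exchange family* if, for all actions $a,a'$ and every $b$ undominated on $C_a\cup C_{a'}$, there is an action $b'$ such that
$$C_a\cup C_{a'}\subseteq C_b\cup C_{b'}.$$

Direct enumeration tests this condition in $O(N^4|\mathcal S|)$ time. Table 1 gives examples, which are verified in Appendix A.

Table 1: Examples of exchange families.

| Family | Actions | Sets |
|---|---|---|
| Laminar, including (2) | Arbitrary | Any two are nested or disjoint |
| Complementary labels | $[N]$ | $[N]\setminus\{y\}$ |
| Top-$k$ prediction | $k$-subsets of $[K]$, $1\le k<K$ | $\{a:y\in a\}$ |
| Hamming reward | $\{0,1\}^L$ | $\{a:a_i=z\}$ |

Although the condition involves only covers by two actions, it controls covers of every size. Call an ordering *greedy* if each successive action has the largest available gain. Let $F_k(w)$ be the largest weight covered by at most $k$ actions.

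**Lemma 2.** On an exchange family, the gain vector $u$ of any greedy ordering satisfies
$$u_1+\dots+u_k=F_k(w)\qquad\text{for all }k\in[N].\tag{4}$$

Both lemmas are proved in Appendix A.

## 4 Theoretical Results: Characterization and Regret Analysis

We first characterize consistency, and then bound the regret with and without the exchange condition.

### 4.1 A Necessary and Sufficient Condition for Consistency

**Theorem 1.** For any family $\mathcal S$, the following are equivalent:

- (a) $\mathcal S$ is an exchange family.
- (b) Equation (4) holds for every $w\in\mathbb R_+^{\mathcal S}$ and every greedy ordering.
- (c) The collapsed loss is consistent on $\mathcal S$ for every regular calibrated $\Psi$.
- (d) The collapsed loss is consistent on $\mathcal S$ for at least one regular strict $\Psi$.

If these conditions fail, then for every regular strict $\Psi$ there are weights at which all sufficiently near-optimal score vectors predict a suboptimal action.

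*Sketch of proof:* Sufficiency follows from Lemma 2 and the proof of Theorem 2. For necessity, we put weight only on a union $C_a\cup C_{a'}$ that violates Definition 2. We move the weights until two best actions tie, one of which belongs to a two-action cover and one of which does not. The surrogate strictly prefers the first, and continues to do so after a perturbation makes the second better. Appendix B contains the full proof.

The family in (2) contains all singletons, and in this case the condition is especially simple.

**Corollary 1.** Suppose that $\mathcal S$ contains all singletons and that $\Psi$ is regular, strict and calibrated. The collapsed loss is consistent on $\mathcal S$ if and only if $\mathcal S$ is laminar.

Strictness cannot be dropped. For $\Psi(g,a)=1-\operatorname{softmax}(g)_a$, Lemma 1 gives $R^*=W-r^*$ and $R-R^*\ge(r^*-r_b)/N$ on every family.

### 4.2 Regret Transfer Bounds under the Exchange Condition

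**Theorem 2.** Suppose that $w(x)$ is almost surely supported on an exchange family, which may depend on $x$. For every regular $\Psi$ and every $g$,
$$\bar W\,\delta^{**}\!\left(\frac{\mathtt{Regret}(g)}{\bar W}\right)\le\mathtt{Regret}_\Psi(g).$$
For cross-entropy, this gives $\mathtt{Regret}(g)\le\sqrt{2\bar W\,\mathtt{Regret}_\Psi(g)}$.

*Sketch of proof:* We bound the partial sums of $v^\pi$ using (4) and subadditivity. This produces an ordinary classification problem with at least the same target regret and at most the same surrogate regret. Appendix C gives the construction.

No larger convex function can replace $\delta^{**}$, since weights on singletons recover ordinary classification. A set contributes $\omega_S$ to the total weight, compared with $|S|\omega_S$ before collapsing. Thus $\bar W\le2$ for both (2) and (3), whatever the number of classes or experts.

Liu et al. (2026) use (3) with cross-entropy and with an asymmetric one-vs-all loss. In the latter case, (3) equals
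$$\sum_{a=1}^{K+J}\log(1+e^{g_a})-g_y-\max_{a\in T}g_a,$$
with the last term omitted for empty $T$. Our characterization extends to both versions.

**Corollary 2.** Let $K\ge2$, and let $\mathcal P$ be a family of nonempty sets of experts. Either version of PiCCE is consistent for all distributions whose nonempty correctness patterns lie in $\mathcal P$ if and only if $\mathcal P$ is an exchange family on the experts. In that case,
$$\mathtt{Regret}(g)\le2\sqrt{\mathtt{Regret}_\Psi(g)}.$$

Liu et al. (2024) obtain a linear bound for the classifier alone and a square-root bound for the system. Their entropy comparison extends to the system if we add a minimum over all actions, which is the hard bootstrapping term of Reed et al. (2014).

**Corollary 3.** Under the support assumption of Theorem 2, suppose that $r^*\le\rho$ almost surely. For $\lambda>0$, add $\lambda\min_a\Psi_{\rm CE}(g,a)$ to the collapsed cross-entropy loss, and let $\mathtt{Regret}_\lambda$ be the resulting surrogate regret. Then
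$$\mathtt{Regret}(g)\le\frac{\mathtt{Regret}_\lambda(g)}{\log(1+\lambda/\rho)}.$$

For (2), one may take $\rho=1+c$. Cao et al. (2025) obtain linear bounds by a different construction based on convex smooth losses. Both corollaries are proved in Appendix D.

### 4.3 Sharp Bounds without the Exchange Condition

Observed correctness patterns need not form an exchange family exactly. The next result applies to any family. We state it at a fixed input with $W=1$, since other totals follow by scaling.

**Theorem 3.** Let $\Psi=\Psi_{\rm CE}$, $W=1$, and $\varepsilon=R(g,w)-R^*(w)$.

(i) If deleting sets of total weight $\kappa$ leaves an exchange family, then
$$r^*-r_b\le\kappa+\sqrt{h(\kappa)/2}+\sqrt{2\varepsilon}.$$

(ii) Let $\theta(r)=e^{-h(r)/r}$. For every family,
$$r_b\ge\theta(r^*)-\varepsilon-\sqrt{\varepsilon/2},\qquad\text{and}\qquad\theta(r^*)\ge r^*/e.$$

Both bounds are sharp in the limit $\varepsilon\to0$. In (i), the worst regret is $(1+o(1))\sqrt{h(\kappa)/2}$ as $\kappa\to0$, already with three actions. In (ii), the ratio $1/e$ cannot be increased.

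Neither bound depends on the number of actions. The proof is in Appendix E.

## 5 Examples

We illustrate the results with two explicit L2D distributions. Both use cross-entropy and a single input with a uniform binary label. At a fixed total weight, Lemma 1 says that the surrogate prefers the gain vector with the larger value of $\sum_jv_j\log v_j$.

**A Rare Pattern:** Three experts have correctness patterns $\{1\},\{1,2\},\{2,3\},\{3\}$ with probabilities $0.35,0.15,0.49,0.01$. Their accuracies are $0.50$, $0.64$ and $0.50$. The first three patterns form an exchange family.

Ranking expert 2 first gives expert gains $(0.64,0.35,0.01)$, whose entropy exceeds $0.699$. Ranking experts 1 and 3 ahead of expert 2 gives $(0.5,0.5,0)$, whose entropy is below $0.694$. A pattern of probability 1% therefore costs PiCCE 14 percentage points of accuracy.

**Combining Two Consistent Replacements:** Two experts $\perp_1,\perp_2$ charge fees $c_1<c_2$, and the second is correct whenever the first is. Collapsing both the fee terms and the correctness term gives
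$$\Psi(g,y)+c_1\min_{a\in[K]}\Psi(g,a)+(c_2-c_1)\min_{a\in[K]\cup\{\perp_1\}}\Psi(g,a)+\min_{a\in T}\Psi(g,a).$$
Each action's reward is $1+c_2$ minus its system loss. Collapsing only the fee terms, or only the correctness term, gives a laminar family and hence a consistent loss.

Now take accuracies $0.90,0.95$ and fees $0.05,0.45$. Deferring to the first expert has system loss $0.15$, and every other action has loss $0.5$. Ranking that expert first gives gains $(1.3,0.55,0.5,0.05)$, up to order. Ranking a class first and the second expert next gives $(0.95,0.95,0.5,0)$. Since
$$1.3\log1.3+0.55\log0.55+0.05\log0.05<-0.13<2(0.95\log0.95),$$
every sufficiently near-optimal score vector has system loss $0.5$. Splitting $[K]\cup\{\perp_1\}$ into $[K]$ and $\{\perp_1\}$ restores laminarity and consistency.

## 6 Conclusion and Future Work

**Conclusion:** For regular, strict, calibrated base losses, sums can be replaced by minima under all weightings exactly when the summation sets form an exchange family. On such families, the replacement preserves the regret transfer function of the base loss. On other families, we determined the worst-case cost for cross-entropy.

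**Future Work:** Collapsed losses are generally nonconvex, and our bounds do not show that gradient methods reach small surrogate regret. The necessity in Theorem 1 also allows all weightings of $\mathcal S$. A characterization under prescribed linear relations among the weights remains open.

## References

Cabannes, V., Rudi, A., and Bach, F. (2020). Structured prediction with partial labelling through the infimum loss. In *ICML*.

Cao, Y., Bao, H., Feng, L., and An, B. (2025). Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*.

Cardinal, J., Fiorini, S., and Joret, G. (2008). Tight results on minimum entropy set cover. *Algorithmica*, 51:49–60.

Charusaie, M., Mozannar, H., Sontag, D., and Samadi, S. (2022). Sample efficient learning of predictors that complement humans. In *ICML*.

Christen, C. A. and Selkow, S. M. (1979). Some perfect coloring properties of graphs. *J. Combin. Theory Ser. B*, 27:49–59.

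Halperin, E. and Karp, R. M. (2005). The minimum-entropy set cover problem. *Theoret. Comput. Sci.*, 348:240–250.

Hüllermeier, E. (2014). Learning from imprecise and fuzzy observations: Data disambiguation through generalized loss minimization. *Int. J. Approx. Reason.*, 55:1519–1534.

Liu, S., Cao, Y., Zhang, Q., Feng, L., and An, B. (2024). Mitigating underfitting in learning to defer with consistent losses. In *AISTATS*.

Liu, S., Cao, Y., Feng, L., An, B., and Ong, L. (2026). When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144.

Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. (2026). Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414.

Mozannar, H. and Sontag, D. (2020). Consistent estimators for learning to defer to an expert. In *ICML*.

Narasimhan, H., Jitkrittum, W., Menon, A. K., Rawat, A. S., and Kumar, S. (2022). Post-hoc estimators for learning to defer to an expert. In *NeurIPS*.

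Pardi, F. and Goldman, N. (2005). Species choice for comparative genomics: Being greedy works. *PLoS Genetics*, 1(6):e71.

Reed, S., Lee, H., Anguelov, D., Szegedy, C., Erhan, D., and Rabinovich, A. (2014). Training deep neural networks on noisy labels with bootstrapping. arXiv:1412.6596.

Steel, M. (2005). Phylogenetic diversity and the greedy algorithm. *Systematic Biology*, 54:527–529.

Steinwart, I. (2007). How to compare different loss functions and their risks. *Constructive Approximation*, 26:225–287.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix any ordering $\sigma$, and assign each set to its first member in that ordering. A minimum is at most any of its terms, so
$$R(g,w)\le\sum_jv_j^\sigma\Psi(g,\sigma_j).$$
Taking the infimum over $g$ and using symmetry gives $R^*(w)\le H(v^\sigma)$. When $\sigma=\pi$, regularity makes the displayed inequality an equality. Hence $R(g,w)\ge H(v^\pi)\ge\min_\sigma H(v^\sigma)$ for every $g$. □

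We will also use summation by parts. If $|v|=|z|$, then
$$\langle v-z,\psi\rangle=\sum_{k<N}\Big(\sum_{j\le k}(z_j-v_j)\Big)(\psi_{k+1}-\psi_k).\tag{5}$$
In particular, $\langle v,\psi\rangle\ge\langle z,\psi\rangle$ when $\psi$ is nondecreasing and every partial sum of $v$ is at most the corresponding partial sum of $z$.

### A.2 Proof of Lemma 2

We first extend the exchange condition to larger covers.

**Lemma 3.** Let $\mathcal S$ be an exchange family, and suppose that $k\ge1$ actions cover $U\subseteq\mathcal S$. For any action $b$, there are actions $b_1,\dots,b_k$ covering $U$ with $C_b\cap U\subseteq C_{b_1}$. Repetitions are allowed.

*Proof.* We use induction on $k$. For $k=1$, the given cover suffices.

Let $a_1,\dots,a_k$ cover $U$, with $k\ge2$. Apply the induction hypothesis to $U'=U\setminus C_{a_1}$. It gives actions $d_2,\dots,d_k$ covering $U'$ with $C_b\cap U'\subseteq C_{d_2}$. Thus $V=C_{a_1}\cup C_{d_2}$ contains $C_b\cap U$.

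Choose $b_1$ undominated on $V$ with $C_{b_1}\cap V\supseteq C_b\cap V$. Definition 2 gives $b_2$ with $V\subseteq C_{b_1}\cup C_{b_2}$. The actions $b_1,b_2,d_3,\dots,d_k$ have the required properties. □

Let $a_1,\dots,a_N$ be a greedy ordering, and let $w^{(j)}$ be $w$ with the weights on $C_{a_1}\cup\dots\cup C_{a_j}$ set to zero. Choose $U$ covered by $k$ actions with $w(U)=F_k(w)$, and apply Lemma 3 with $b=a_1$. The collection $U\setminus C_{b_1}$ is disjoint from $C_{a_1}$ and is covered by $k-1$ actions. Therefore
$$F_k(w)\le w(C_{b_1})+w(U\setminus C_{b_1})\le u_1+F_{k-1}(w^{(1)}).$$
Each $a_{j+1}$ is a best action for $w^{(j)}$, so iteration gives $F_k(w)\le u_1+\dots+u_k$. The first $k$ greedy actions attain this value. □

### A.3 Verification of Table 1

Put $U=C_a\cup C_{a'}$, and let $b$ be undominated on $U$.

- In a laminar family, $C_b\cap U$ is a chain. If it is nonempty, its smallest member contains one of $a,a'$, say $a$. In either case we may assume $C_b\cap U\subseteq C_a$. Since $b$ is undominated, equality holds, and $b'=a'$ works.
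- For complementary labels, any two distinct actions cover all sets.
- For top-$k$ prediction, $b$ must be a $k$-subset of $a\cup a'$. At most $k$ labels of this union remain, and one action contains them all.
- For the Hamming reward, take $b'$ to be the bitwise complement of $b$. □

## B Proofs of Theorem 1 and Corollary 1

Lemma 2 gives (a)⇒(b). The proof in Appendix C uses the family only through (4), and so gives (b)⇒(c). Cross-entropy gives (c)⇒(d). It remains to prove the final assertion of Theorem 1 when (a) fails, which also gives (d)⇒(a).

Suppose that $a,a',b$ violate Definition 2, and put $U=C_a\cup C_{a'}$. These three actions are necessarily distinct, so $N\ge3$. Call an action $d$ *completable* if $U\subseteq C_d\cup C_{d'}$ for some $d'$. Then $a$ is completable and $b$ is not. We need three observations.

1. A noncompletable action misses at least two members of $U$, since any single set is covered by some action.
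2. A noncompletable action does not cover all of $C_a$, since $a'$ would then complete it.
3. A completable action does not cover all of $C_b\cap U$. Otherwise it would cover exactly the same members of $U$ as the undominated action $b$, making $b$ completable.

In particular, $C_a$ and $C_b\cap U$ are nonempty.

**Finding a tie.** For a probability vector $w$ supported on $U$, let $\alpha(w)$ and $\beta(w)$ be the largest rewards of completable and noncompletable actions, respectively. Both are continuous in $w$. Moreover, $\alpha\ge1/2$, because $a$ and $a'$ are completable and cover $U$.

Uniform weights on $C_a$ give $\alpha=1>\beta$. Uniform weights on $C_b\cap U$ give $\beta=1>\alpha$. Perturb these to probability vectors $w^0,w^1$ that are positive on all of $U$ and still satisfy $\alpha>\beta$ and $\beta>\alpha$, respectively.

Set $w^t=(1-t)w^0+tw^1$ for $t\in[0,1]$, and choose $\eta>0$ with $w^t_S\ge\eta$ for all $S\in U$ and all $t$. Write $\alpha_t,\beta_t$ for the two rewards at $w^t$. Let $\tau<1$ be the largest $t$ with $\alpha_t\ge\beta_t$. By continuity and observation 1,
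$$\alpha_\tau=\beta_\tau=:r\in[1/2,\,1-2\eta].$$
For $t>\tau$, every optimal action is noncompletable.

**Comparing the risks.** Start an ordering with a best completable action and an action completing it. Lemma 1 gives
$$R^*(w^t)\le H(\alpha_t,1-\alpha_t,0,\dots,0).\tag{6}$$
Now let $g$ have a noncompletable action among its maximizers, and sort the scores with that action first. The first gain is at most $\beta_t\le1-2\eta$, and the first two gains sum to at most $1-\eta$. By Lemma 1 and (5),
$$R(g,w^t)\ge H(\beta_t,1-\beta_t-\eta,\eta,0,\dots,0).\tag{7}$$

The vector $(r,1-r-\eta,\eta)$ is a proper convex combination of the distinct vectors $(r,1-r,0)$ and $(r,0,1-r)$. By symmetry and strict concavity, the right side of (7) exceeds that of (6) at $t=\tau$.

These right sides are concave functions of $\beta_t\in[0,1-\eta]$ and $\alpha_t\in[0,1]$, respectively, and hence are continuous at the interior point $r$. The strict inequality therefore persists for some $t>\tau$. At this $w^t$, every score vector that can predict an optimal action has surrogate regret bounded away from zero. The distribution with one input and $\omega=w^t$ proves the assertion. □

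**Proof of Corollary 1.** Laminar families are exchange families by Appendix A.3. Conversely, suppose that $S,S'\in\mathcal S$ intersect and neither contains the other. Choose $a\in S\setminus S'$ and $a'\in S'\setminus S$. Then $U=C_a\cup C_{a'}$ contains $S,S',\{a\},\{a'\}$.

Some action covers both $S$ and $S'$, so some action $b$ undominated on $U$ does too. This action misses both $\{a\}$ and $\{a'\}$, which no single action covers. Definition 2 fails, and Theorem 1 completes the proof. □

## C Proof of Theorem 2

Fix an input with $W>0$, and scale so that $W=1$. Let $u$ be a greedy gain vector. It satisfies (4) by Lemma 2. It is nonincreasing, because available gains can only decrease as actions are chosen, and $u_1=r^*$. Lemma 1, (4) and (5) give $R^*(w)=H(u)$.

Put $r=r_b$ and $\Delta=u_1-r$. We claim that
$$R(g,w)-H(u)\ge\delta(\Delta).\tag{8}$$
Since $\delta(0)=0$, we may assume $\Delta>0$.

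For a probability vector $z$, define
$$G(z)=\inf\{\langle z,\Psi(g')\rangle:g'_1\ge\dots\ge g'_N\}.$$
This function is concave. Regularity and the rearrangement inequality give $G(z)=H(z)$ for nonincreasing $z$. The definition of $\delta$ gives
$$G(z)\ge H(z)+\delta\big(\max_jz_j-z_1\big).\tag{9}$$

Sort the scores with $b$ first, and let $v$ be the gain vector. The first $j$ actions consist of $b$ and $j-1$ others, so
$$v_1+\dots+v_j\le\min\{F_j,\ r+F_{j-1}\}.\tag{10}$$
Let $k$ be the largest index with $u_k>r$. The gain of $b$ in the greedy ordering is at most $r$, so $1\le k<N$. Define the probability vector
$$z=(r,\ u_1,\dots,u_{k-1},\ u_k+u_{k+1}-r,\ u_{k+2},\dots,u_N).$$
Its $j$th partial sum is $r+F_{j-1}$ for $j\le k$, and $F_j$ for $j>k$. Thus Lemma 1, (5) and (10) give $R(g,w)\ge G(z)$.

**Case $k\ge2$.** Up to order, $z$ is obtained from $u$ by replacing $(u_k,u_{k+1})$ with $(r,u_k+u_{k+1}-r)$. Since $u_{k+1}\le r<u_k$, the result is a convex combination of two permutations of $u$. Hence $H(z)\ge H(u)$. Also, $u_1$ is an entry of $z$ and $z_1=r$. Inequality (9) now proves (8).

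**Case $k=1$.** Put $\mu=(u_1+u_2)/2$ and $t_0=(u_1-u_2)/2$. Since $r\ge u_2$, we have $\Delta\le2t_0$. For $|t|\le t_0$, define
$$z(t)=(\mu+t,\mu-t,u_3,\dots,u_N),\qquad\Gamma(t)=G(z(t)).$$
Then $u=z(t_0)$ and $z=z(t_0-\Delta)$. The decrease of a concave function over an interval of fixed length can only grow as the interval moves right. Since $t_0\ge\Delta/2$,
$$R(g,w)-H(u)\ge\Gamma(t_0-\Delta)-\Gamma(t_0)\ge\Gamma(-\Delta/2)-\Gamma(\Delta/2).$$
The vector $z(\Delta/2)$ is nonincreasing, so
$$\Gamma(\Delta/2)=H(z(\Delta/2))=H(z(-\Delta/2)).$$
Applying (9) to $z(-\Delta/2)$ proves (8).

Undoing the scaling gives $R-R^*\ge W\delta((r^*-r_b)/W)$. Inputs with $W=0$ contribute to neither regret. Jensen's inequality for $\delta^{**}$, under the input distribution reweighted by $W/\bar W$, completes the proof. □

## D Proofs of Corollaries 2 and 3

### D.1 Proof of Corollary 2

Fix an input. Let $p$ be the class posterior, and let $w$ give the probabilities of the nonempty patterns, so that $|w|\le1$. For $z\in\mathbb R_+^J$ with $|z|=|w|$, put
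$$L(g,z)=\sum_yp_y\Psi(g,y)+\sum_jz_j\Psi(g,K+j),\qquad\widetilde H(z)=\inf_gL(g,z).$$
In the one-vs-all case, $\Psi(g,y)=\sum_a\log(1+e^{g_a})-g_y$ and $\Psi(g,K+j)=-g_{K+j}$.

Up to a constant independent of $z$, $\widetilde H(z)$ is $-\sum_jz_j\log z_j$ for cross-entropy and $\sum_jh(z_j)$ for one-vs-all. Both are symmetric and strictly concave. In both cases, experts with higher scores have lower losses. The proof of Lemma 1 therefore applies to orderings of the experts, with $\widetilde H$ in place of $H$.

**Sufficiency.** For cross-entropy, put $\xi=1+|w|$ and $q=\xi\operatorname{softmax}(g)$. For one-vs-all, put $\xi=1$ and $q_a=(1+e^{-g_a})^{-1}$. Pinsker's inequality gives
$$L(g,z)-\widetilde H(z)\ge\frac2\xi\|(p,z)-q\|_\infty^2.$$

Relabel the experts by nonincreasing score, with the predicted action $b$ first if it is an expert. Let $v$ be the resulting gain vector, and let $u$ be a greedy gain vector. By Lemma 2 and (5),
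$$R=L(g,v)\ge L(g,u),\qquad R^*\le\min\{\widetilde H(v),\widetilde H(u)\}.$$
Writing $\varepsilon=R-R^*$, both $(p,v)$ and $(p,u)$ are therefore within $\sqrt{\xi\varepsilon/2}$ of $q$ in the maximum norm.

The $b$th entry of $(p,v)$ is $r_b$, the largest entry of $(p,u)$ is $r^*$, and $q_b=\max_aq_a$. Hence $r^*-r_b\le\sqrt{2\xi\varepsilon}\le2\sqrt\varepsilon$. Jensen's inequality gives the stated bound.

**Necessity.** Use the weights $w^t$ of Appendix B as pattern probabilities. Draw the label uniformly and independently of the pattern, and let experts outside the pattern give a wrong label. For $t>\tau$,
$$\beta_t>\alpha_t\ge1/2\ge1/K,$$
so every optimal action is a noncompletable expert. Inequalities (6) and (7), and their comparison, hold with $\widetilde H$ in place of $H$. This proves inconsistency. □

### D.2 Proof of Corollary 3

Sort the scores with $b$ first. Let $v$ be the gain vector, let $u$ be a greedy gain vector, and let $\mathbf e_1$ be the first unit vector. The added term gives weight $\lambda$ to the set $[N]$, so it increases the first gain of every ordering by $\lambda$. By Lemma 1, the new conditional surrogate regret is at least $H(v+\lambda\mathbf e_1)-H(u+\lambda\mathbf e_1)$.

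Since $H(z)=|z|\log|z|-\sum_jz_j\log z_j$, this difference equals
$$H(v)-H(u)+\int_{r_b}^{r^*}\log(1+\lambda/t)\,dt.$$
We have $H(v)\ge R^*(w)=H(u)$, and the integral is at least $(r^*-r_b)\log(1+\lambda/\rho)$. Taking expectations finishes the proof. □

## E Proof of Theorem 3

Write the risk as a function of the positive probability vector $s=\operatorname{softmax}(g)$. Sort the scores by $\pi$ with $b$ first, and let $s_\pi$ be $s$ in this order. Lemma 1 and Pinsker's inequality give
$$\varepsilon\ge R(s,w)-H(v^\pi)=\operatorname{KL}(v^\pi\|s_\pi)\ge2(r_b-s_b)^2.$$
Consequently,
$$s_b\le r_b+\sqrt{\varepsilon/2}.\tag{11}$$

### E.1 Proof of (i)

The case $\kappa=0$ follows from Theorem 2, and $\kappa=1$ is immediate. Otherwise, write $w=w'+w''$, where $w'$ is supported on an exchange family and $|w''|=\kappa$.

For any positive probability vector $s'$, consider $(1-\kappa)s'+\kappa s$. Bounding its coordinates below by $(1-\kappa)s'$ for the weights $w'$, and by $\kappa s$ for the weights $w''$, gives
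$$R^*(w)\le R(s',w')+R(s,w'')+h(\kappa).$$
Taking the infimum over $s'$ yields $R(s,w')-R^*(w')\le\varepsilon+h(\kappa)$.

Let $u$ be a greedy gain vector for $w'$. By Lemmas 1 and 2, (5), and Pinsker's inequality,
$$R(s,w')-R^*(w')\ge(1-\kappa)\operatorname{KL}\Big(\frac u{1-\kappa}\,\Big\|\,s_\pi\Big)\ge\frac{2\big(u_1-(1-\kappa)s_b\big)^2}{1-\kappa}.$$
Therefore
$$r^*\le\kappa+u_1\le\kappa+s_b+\sqrt{(\varepsilon+h(\kappa))/2}.$$
Combining this with (11) and subadditivity of the square root proves (i).

**Sharpness.** Fix $\gamma\in(0,1)$, and put $t=\gamma\sqrt{h(\kappa)/2}$. For small $\kappa$, give the sets $\{1\},\{1,2\},\{2,3\},\{3\}$ the weights
$$1/2-t,\qquad t,\qquad1/2-\kappa,\qquad\kappa.$$
Deleting $\{3\}$ leaves an exchange family, since every action then belongs to a two-action cover of all remaining sets.

Action 2 has reward $1/2+t-\kappa$, and the others have reward $1/2$. Ordering actions 1 and 3 first gives $R^*\le\log2$. Any score vector predicting action 2 has risk at least
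$$\begin{aligned}H(1/2+t-\kappa,\,1/2-t,\,\kappa)&=h(1/2+t)+(1/2+t)\,h\Big(\frac\kappa{1/2+t}\Big)\\&=\log2+(1-\gamma^2+o(1))\,h(\kappa).\end{aligned}$$
For small $\kappa$, this exceeds $\log2$. All sufficiently near-optimal score vectors then have regret
$$t-\kappa=(\gamma-o(1))\sqrt{h(\kappa)/2}.$$
Since $\gamma<1$ is arbitrary, this matches the upper bound. □

### E.2 Proof of (ii)

Put $r=r^*>0$. For $r<1$, we have $\theta(r)=r(1-r)^{(1-r)/r}$. The inequalities $0\le-(1-r)\log(1-r)\le r$ give $r/e\le\theta(r)\le r$. Also, $\theta(1)=1$.

Suppose first that $r<1$. Let $a^*$ be an optimal action, and set $s'=(1-r)s+r\mathbf e_{a^*}$. A set containing $a^*$ has loss at least $-\log s_b$ under $s$ and at most $-\log r$ under $s'$. The loss of every other set increases by $-\log(1-r)$. Thus
$$\varepsilon\ge R(s,w)-R(s',w)\ge-r\log s_b-h(r)=r\log\frac{\theta(r)}{s_b}.$$
If $s_b<\theta(r)$, the last expression is at least $r(1-s_b/\theta(r))\ge\theta(r)-s_b$. In either case, $s_b\ge\theta(r)-\varepsilon$.

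For $r=1$, the same conclusion follows from $R^*=0$ and $\varepsilon\ge-\log s_b\ge1-s_b$. Together with (11), this proves (ii).

**Sharpness.** The function $\theta$ is continuous and strictly increasing, because $h$ is strictly concave and $h(0)=0$. For $n\ge2$, let $\rho_n\in(1/n,1)$ solve $\theta(\rho_n)=1/n$, and choose $r\in(1/n,\rho_n)$.

Use actions $0,1,\dots,n$. For each $i\in[n]$, give $\{0,i\}$ weight $r/n$ and $\{i\}$ weight $(1-r)/n$. Action 0 has reward $r$, and every other action has reward $1/n$.

Ordering action 0 last gives $R^*\le\log n$. Ordering it first gives risk at least
$$h(r)+(1-r)\log n>\log n,$$
where the strict inequality is equivalent to $\theta(r)<1/n$. All sufficiently near-optimal score vectors therefore earn $1/n$.

As $r\uparrow\rho_n$, the ratio of this reward to the optimum tends to $\theta(\rho_n)/\rho_n$. Since $\rho_n\le e/n\to0$, this ratio tends to $1/e$ as $n\to\infty$. □
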